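# Approximate reduction of quantum filters: the cost of tracking and the cost of generating

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finite-dimensional quantum filter has a minimal linear realization, of some dimension $\kappa$, which need not be a Belavkin equation. We ask whether a small error allows the Belavkin form to be recovered in a dimension polynomial in $\kappa$. For tracking outputs, it does. Every filter with at least one detector is tracked by a $(\kappa+1)$-level Belavkin filter driven by the same record, with arbitrarily small mean error, uniformly in time and in the initial state. The construction uses a nonlinear initialization and a rescaled readout. For generating the record, it does not. We construct chains of $n$ spins with $\kappa=O(n^2)$ whose record, over a time polynomial in $n$, is at total variation distance $1-o(1)$ from that of every quantum model with at most $n/8$ qubits. This holds both for counting and for single-channel homodyne detection. The proof rests on a general theorem: a small quantum memory that emits a long sequence of nearly uniform group elements can depend on their product essentially only through low-dimensional representations.

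## 1. Introduction

A stochastic master equation can be read in two ways. Fed with the record of an experiment, it is Belavkin's filter and returns conditional expectations [2]. Left to produce its own record, it is a model of the experiment, as in trajectory simulation [3]. Under either reading its size is exponential in the number of subsystems, and one would like to replace it with a smaller equation of the same kind.

Grigoletto, Pellegrini and Ticozzi [1] attach two exact reductions to a quantum filter. The first is a linear filter of minimal dimension $\kappa$, which in general has no physical interpretation. The second is a Belavkin equation on the algebra generated by the observable space. It is valid under both readings, but can be much larger. They leave open the construction of approximate reductions that preserve complete positivity and total probability. Here we settle whether such reductions can always have size polynomial in $\kappa$, and find opposite answers for the two readings.

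Approximate physical reductions have been obtained by adiabatic methods for Lindblad equations [4] and by compression for hidden Markov models [5]. Finite-accuracy filters for nonlinear monitored systems are studied in [6]. The gap between linear and quantum realizations is the subject of the completely positive realization problem [7]. For *exact* reproduction, this gap can be unbounded [8] or infinite [9], while the rank bound on the Hilbert space dimension is only $\sqrt\kappa$ [10]. The closest quantitative result known to us is the bound $2^{\Omega(n^{2/13})}$ of Lee, Raghavendra and Steurer [11] on the positive semidefinite rank of certain matrices of rank $O(n^2)$. In our language it concerns a single cut between past and future. We use many successive cuts, and obtain $2^{\Omega(\sqrt\kappa)}$ in total variation.

*Tracking.* Theorem 1 turns the minimal linear filter of any system with at least one detector into a Belavkin filter with $\kappa+1$ levels. Its outputs are exactly those of a slightly depolarized version of the true state. The dimension does not depend on the accuracy, and no stability assumption is needed. The price is that the coefficients grow with the accuracy, the initialization is nonlinear, and the reduced filter does not model the statistics of the record.

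*Generating.* Theorem 3 shows that the last defect cannot be repaired in general. For an explicit chain with $\kappa\le 5\binom n2$, every Belavkin equation of dimension at most $2^{n/8}$ generates a record that is almost perfectly distinguishable from the true one within polynomial time. When it is driven by the true record, its own predicted signals have at least an inverse polynomial error. The polynomials have large degree, so this is an asymptotic statement.

*Emergent symmetry.* Strong lower bounds are known for semidefinite representations that are *assumed* to respect a symmetry [12, 13]. Theorem 2 shows that a long evolution forces enough symmetry on an arbitrary quantum memory. It is a quantum, generative counterpart of the reduction of streaming algorithms to linear sketches [14, 15]. Its proof combines a stability estimate for data processing, based on the method of [16, 17], with the quasirandomness argument of [18].

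## 2. Notation and problem setting

All Hilbert spaces are finite-dimensional. We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_2$ for the Hilbert–Schmidt norm, and $d_{TV}\in[0,1]$ for total variation distance. Set
$$\mathcal D_L(\rho)=L\rho L^*-\tfrac12\{L^*L,\rho\},\qquad \mathcal G_D(\rho)=D\rho+\rho D^*.$$

### 2.1. Stochastic master equation

A *quantum filter* $\Sigma$ on $\mathcal H$ consists of a Hamiltonian $H$, noise operators $L_i$, homodyne operators $D_1,\dots,D_p$, and completely positive (CP) counting maps $\mathcal K_1,\dots,\mathcal K_q$. As in the reduced filters of [1], a counter may have several Kraus operators. The *dimension* of $\Sigma$ is $\dim\mathcal H$. Its generator is
$$\mathcal L(\rho)=-i[H,\rho]+\sum_i\mathcal D_{L_i}(\rho)+\sum_j\mathcal D_{D_j}(\rho)+\sum_j\Big(\mathcal K_j(\rho)-\tfrac12\{\mathcal K_j^*(\mathbb 1),\rho\}\Big).$$

Under a reference measure $\mathbb Q$, let $Y^j$ and $N^j$ be independent standard Wiener and Poisson processes, with filtration $(\mathcal F_t)$. The unnormalized state solves
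$$d\tau_t=\mathcal L(\tau_{t-})\,dt+\sum_j\mathcal G_{D_j}(\tau_{t-})\,dY^j_t+\sum_j(\mathcal K_j-\mathcal I)(\tau_{t-})\,(dN^j_t-dt),\qquad\tau_0=\rho_0.\tag{1}$$

We use the following standard facts [1, 3]. The propagator of (1) over an interval is CP and depends only on the increments of the record in that interval. The process $Z_t=\operatorname{tr}\tau_t$ is the density on $\mathcal F_t$ of the physical law $\mathbb P$, and $\rho_t=\tau_t/Z_t$ solves the Belavkin equation. Under $\mathbb P$, the drift of $Y^j$ is $\operatorname{tr}\mathcal G_{D_j}(\rho_t)$ and the intensity of $N^j$ is $\operatorname{tr}\mathcal K_j(\rho_{t-})$. We collect these *signals* in a vector $\mathbf s_t\in\mathbb R^{p+q}$.

### 2.2. Minimal linear filter

Fix Hermitian observables of interest. The *observable space* $\mathscr N^\perp$ is the smallest real space of Hermitian operators that contains them and $\mathbb 1$, and is invariant under $\mathcal L^*$, all $\mathcal G_{D_j}^*$ and all $\mathcal K_j^*$. Let $\kappa=\dim\mathscr N^\perp$.

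By invariance, the traces of $\tau_t$ against a basis of $\mathscr N^\perp$ form a vector $v_t\in\mathbb R^\kappa$ satisfying
$$dv_t=Bv_{t-}\,dt+\sum_jG_jv_{t-}\,dY^j_t+\sum_j(K_j-\mathbb 1)v_{t-}\,dN^j_t,\tag{2}$$
with constant real matrices $B,G_j,K_j$. This is the minimal linear filter of [1, Proposition 1 and Theorem 1].

### 2.3. Two reduction problems

Let $\check\Sigma$ be a second quantum filter with the same number and types of detectors. It *tracks* $\Sigma$ if, when it is driven by the record of $\Sigma$, suitable expectations $\operatorname{tr}[\check O\check\rho_t]$ approximate the outputs $\operatorname{tr}[O\rho_t]$. It *generates* the record if its own law $\check{\mathbb P}$ approximates $\mathbb P$.

The reduction of [1, Theorem 4] does both exactly, since it also satisfies $\check{\mathbf s}_t=\mathbf s_t$.

## 3. Reduced quantum filters for tracking

The idea is to treat the vector $v_t$ as a wave function. Its evolution fails to conserve probability, and we send the defect to an extra level. Discarding that level would be postselection, a familiar way of implementing arbitrary linear maps [19]. Here the true record does the discarding: the extra level predicts a very strong signal, which is not observed.

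**Theorem 1.** *Let $\Sigma$ be a quantum filter with $p+q\ge1$, and let $0<\varepsilon\le1$. There are a quantum filter $\check\Sigma$ of dimension $\kappa+1$, a linear readout $O\mapsto\check O$ on $\mathscr N^\perp$, and a nonlinear initialization $\rho_0\mapsto\check\rho_0$ with the following property. When $\check\Sigma$ is driven by the record of $\Sigma$,*
$$\operatorname{tr}[\check O\check\rho_t]=\operatorname{tr}\Big[O\Big((1-\theta_t)\rho_t+\theta_t\frac{\mathbb 1}{\dim\mathcal H}\Big)\Big]\qquad\text{for all }O\in\mathscr N^\perp,\tag{3}$$
*where $\theta_t\in[0,1]$ and $\mathbb E_{\mathbb P}\theta_t\le\varepsilon$ for all $t$ and $\rho_0$. In particular,*
$$\sup_{\rho_0}\ \sup_{t\ge0}\ \mathbb E_{\mathbb P}\big|\operatorname{tr}[\check O\check\rho_t]-\operatorname{tr}[O\rho_t]\big|\le2\varepsilon\|O\|.$$

*Proof.* **Construction.** Let $E_2,\dots,E_\kappa$ be a Hilbert–Schmidt orthonormal basis of the traceless part of $\mathscr N^\perp$. Put $\eta^2=\varepsilon/2$, and write (2) in the basis $\mathbb 1,\eta E_2,\dots,\eta E_\kappa$. Then
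$$v_t=Z_t(1,\eta w_t),\qquad w_t=(\operatorname{tr}[E_i\rho_t])_{i\ge2},\qquad|w_t|\le1.$$
Choose $a\ge0$ so large that
$$\Gamma=(a+q)\mathbb 1-B-B^*-\sum_jG_j^*G_j-\sum_jK_j^*K_j\ \ge0.$$
On $\mathbb C^\kappa\oplus\mathbb C|\star\rangle$, define
$$\check H=\tfrac i2(B-B^*)\oplus0,\qquad\check L_i=|\star\rangle\langle i|\Gamma^{1/2}\quad(1\le i\le\kappa),$$
$$\check D_j=G_j\oplus d_j,\qquad\check C_j=K_j\oplus c_j,\qquad \check{\mathcal K}_j=\check C_j\,\cdot\,\check C_j^*.$$
We take $d_j=0$ and $c_j=1$, with one exception depending on a large parameter $\lambda$. If $p\ge1$, set $d_1=\lambda/2$. If $p=0$, set $c_1=\sqrt\lambda$.

Start the corresponding equation (1) from $v_0v_0^*\oplus0$, and let $\check\rho_t$ be the normalized solution. The solution stays block diagonal. By the choice of $\Gamma$, its first block $\varphi$ satisfies
$$d\varphi=\Big(B\varphi+\varphi B^*+\sum_jG_j\varphi G_j^*-a\varphi\Big)dt+\sum_j\mathcal G_{G_j}(\varphi)\,dY^j+\sum_j(K_j\varphi K_j^*-\varphi)\,dN^j.$$
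Itô's formula and (2) give $\varphi_t=e^{-at}v_tv_t^*$. The second block is
$$z_t=\int_0^tM_{s,t}\,e^{-as}\langle v_s,\Gamma v_s\rangle\,ds,\tag{4}$$
where, in the two cases respectively,
$$M_{s,t}=e^{\lambda(Y^1_t-Y^1_s)-\lambda^2(t-s)/2}\qquad\text{or}\qquad M_{s,t}=\lambda^{N^1_t-N^1_s}e^{-(\lambda-1)(t-s)}.$$

**Readout.** For $O=o_1\mathbb 1+\sum_{i\ge2}o_iE_i$, set
$$\check O=o_1\mathbb 1+\frac1{2\eta}\sum_{i\ge2}o_i\big(|1\rangle\langle i|+|i\rangle\langle1|\big).$$
Since $\langle i|\check\rho_t|1\rangle=\eta\operatorname{tr}[E_i\rho_t]\,\langle1|\check\rho_t|1\rangle$, identity (3) holds with $\theta_t=1-\langle1|\check\rho_t|1\rangle$. Writing $\pi_t=\langle\star|\check\rho_t|\star\rangle$, we have
$$\theta_t=1-\frac{1-\pi_t}{1+\eta^2|w_t|^2}\le\frac\varepsilon2+\pi_t.$$

**The extra level.** It remains to make $\mathbb E_{\mathbb P}\pi_t$ small. We have
$$\mathbb E_{\mathbb Q}M_{s,t}=1,\qquad\mathbb E_{\mathbb Q}M_{s,t}^{1/2}=e^{-\nu(t-s)},$$
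with $\nu=\lambda^2/8$ or $\nu=(\sqrt\lambda-1)^2/2$.

Divide $[0,t]$ into the nonempty intervals $I_l=[t-\frac{l+1}\nu,t-\frac l\nu]\cap[0,t]$, $l\ge0$, with left endpoints $s_l$. Put
$$J_l=\int_{I_l}M_{s,t}\,ds,\qquad S_l=\sup_{s_l\le s\le t}Z_s.$$
Under $\mathbb Q$, the variable $J_l$ is independent of $\mathcal F_{s_l}$. Factoring $M_{s,t}$ at the right endpoint of $I_l$ and using Jensen's inequality gives
$$\mathbb E_{\mathbb Q}J_l^{1/2}\le\nu^{-1/2}e^{-l}.$$
The martingale $Z$ is a stochastic exponential with bounded coefficients. By the inequalities of Doob and Gronwall,
$$\mathbb E_{\mathbb Q}[S_l^2\mid\mathcal F_{s_l}]\le4e^{C_0(l+1)/\nu}Z_{s_l}^2,$$
where $C_0$ depends only on $\Sigma$.

Now $\pi_t\le(e^{at}z_t/Z_t^2)^{1/4}$ and $\langle v_s,\Gamma v_s\rangle\le2\|\Gamma\|Z_s^2$. We insert (4), use subadditivity of the fourth root, and change measure. Since $Z_t\le S_l$, this yields
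$$\mathbb E_{\mathbb P}\pi_t\le(2\|\Gamma\|)^{1/4}\sum_le^{a(l+1)/(4\nu)}\,\mathbb E_{\mathbb Q}\big[S_lJ_l^{1/4}\big].$$
Conditional Cauchy–Schwarz and $\mathbb E_{\mathbb Q}Z_{s_l}=1$ then give, for $\nu\ge a+2C_0$,
$$\mathbb E_{\mathbb P}\pi_t\le2\Big(\frac{2\|\Gamma\|}\nu\Big)^{1/4}\sum_{l\ge0}e^{(l+1)/4-l/2}\le14\Big(\frac{\|\Gamma\|}\nu\Big)^{1/4}.$$
The bound is independent of $t$ and $\rho_0$, and is at most $\varepsilon/2$ for large $\lambda$. ∎

**Remark 1.** For fixed $\Sigma$, all coefficients are polynomially bounded in $1/\varepsilon$. The true signals are among the tracked outputs, because $D_j+D_j^*$ and $\mathcal K_j^*(\mathbb 1)$ lie in $\mathscr N^\perp$. They are obtained through the readout, however, and in general differ from the signals $\check{\mathbf s}_t$ of the reduced filter itself.

## 4. Bounded memory and emergent symmetry

We now turn to generation. It is convenient to bound a class of models that is larger than that of Belavkin equations.

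### 4.1. Laws with bounded quantum memory

**Definition 1.** A probability law on finite-valued letters $a_1,\dots,a_L$ has *quantum memory $m$* if
$$\Pr[a_1,\dots,a_L]=\operatorname{tr}\big[\mathcal A^L_{a_L}\circ\cdots\circ\mathcal A^1_{a_1}(\rho)\big],$$
where $\rho\ge0$ and the $\mathcal A^t_a$ are CP maps between matrix algebras of size at most $m$.

**Lemma 1.**

1. *Consider a quantum filter of dimension $m$ and consecutive time intervals. Extract one letter from the increments of the record in each interval. The law of these letters has quantum memory $m$.*
2. *Quantum memory $m$ is preserved by merging consecutive letters, applying a function to a letter, and conditioning a letter to lie in a given set. Rewriting the letters online with a $c$-state automaton gives memory $cm$.*
3. *In Definition 1 one may assume that $\rho$ is a state and that each $\sum_a\mathcal A^t_a$ preserves the trace.*

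*Proof.* For 1, let $\mathcal A^t_a$ be the $\mathbb Q$-expectation of the propagator over the $t$-th interval, restricted to the event that the letter is $a$. The formula follows from independence of increments.

For 2, one composes, sums or deletes the maps and then rescales $\rho$. The state of an automaton is kept in a classical register.

For 3, set $R_L=\mathbb 1$ and $R_{t-1}=\sum_a(\mathcal A^t_a)^*(R_t)$. Replace $\rho$ by $R_0^{1/2}\rho R_0^{1/2}$, and replace $\mathcal A^t_a$ by
$$\omega\mapsto R_t^{1/2}\mathcal A_a^t\big(R_{t-1}^{-1/2}\omega R_{t-1}^{-1/2}\big)R_t^{1/2},$$
acting on the support of $R_{t-1}$. These maps are normalized. Every Kraus operator $A$ of $\mathcal A^t_a$ satisfies $R_t^{1/2}A=0$ on $\ker R_{t-1}$, so the law is unchanged. ∎

### 4.2. Square roots of ensembles

An *ensemble* on a finite set $X$ is a family of positive matrices $\rho(x)$ whose sum $\bar\rho$ has trace one. Its conditional entropy is
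$$\mathsf H(\rho)=-\sum_x\operatorname{tr}\big[\rho(x)(\log\rho(x)-\log\bar\rho)\big]\in[0,\log|X|].$$
By data processing, $\mathsf H$ does not decrease when one channel is applied to every $\rho(x)$.

For families of matrices we use the norm $\|\xi\|_2^2=\sum_x\|\xi(x)\|_2^2$, so that $\sqrt\rho$ is a unit vector. The next lemma says that a channel which loses little information acts almost *linearly* on these square roots. The dependence on $|X|$ is only logarithmic, which is essential below. The proof is in Appendix A.

**Lemma 2.** *Let $\rho'(x)=\mathcal E(\rho(x))$ for a channel $\mathcal E$, and suppose that $\mathsf H(\rho')-\mathsf H(\rho)\le\alpha$ with $0<\alpha\le1$. There is a linear contraction $V$ between the Hilbert–Schmidt spaces, independent of $x$, such that*
$$\big\|\sqrt\rho-V\sqrt{\rho'}\big\|_2\le\beta,\qquad\big\|\sqrt{\rho'}-V^*\sqrt\rho\big\|_2\le\sqrt{2\beta},$$
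*where $\beta=\sqrt\alpha\,\big(3+\sqrt{\log(|X|/\alpha^2)}\big)$.*

### 4.3. The symmetry theorem

Let a finite group $\mathsf G$ act on $X$, where $|X|\ge3$, and fix $x_0\in X$. The group acts unitarily on $\ell^2(X)$ by $(U_g\phi)(x)=\phi(g^{-1}x)$. Let $\mathscr F_R$ be the sum of all irreducible subrepresentations of dimension less than $R$. A *sum of squares from $\mathscr F_R$* is a function $\sum_i|\phi_i|^2$ with $\phi_i\in\mathscr F_R$.

**Theorem 2.** *Consider a law with quantum memory $m$ on the letters*
$$g_1,\ \dots,\ g_k,\ (g_{k+1},b),\qquad g_t\in\mathsf G,\quad b\in\{0,1\}.$$
*Suppose that each of $g_1,\dots,g_k$ is within total variation distance $\delta$ of uniform. Then, for every $R>0$, there is a sum of squares $S$ from $\mathscr F_R$ such that*
$$\sum_{z\in X}\Big|\Pr[g_{k+1}\cdots g_1x_0=z,\ b=1]-S(z)\Big|\le\frac{18\sqrt{\log(k|X|)}}{k^{1/4}}+2\sqrt{\delta+\frac{m^2}{\sqrt R}}.$$

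No covariance or time homogeneity is assumed of the maps in Definition 1.

*Proof.* Normalize the maps by Lemma 1. We may assume that $\alpha=\log|X|/k\le1$ and that
$$\gamma=3\sqrt{\log(k|X|)}\,k^{-1/4}\le1,$$
since otherwise $S=0$ suffices. For this $\alpha$, the constant of Lemma 2 satisfies $\beta\le\frac92\log(k|X|)/\sqrt k$. Both errors in that lemma are therefore at most $\gamma$.

**An almost lossless step.** Let $\rho_t(x)$ be the unnormalized memory state after step $t$ on the event $g_t\cdots g_1x_0=x$. For $1\le t\le k$, introduce the ensembles
$$\omega(x)=\bigoplus_g\mathcal A^t_g(\rho_{t-1}(x)),\qquad\omega'(x)=\bigoplus_g\mathcal A^t_g(\rho_{t-1}(g^{-1}x)).$$
One channel takes $\rho_{t-1}$ to $\omega$. Another, which sums the blocks, takes $\omega'$ to $\rho_t$. The ensembles $\omega$ and $\omega'$ differ only by a relabeling of $x$ in each block. Hence
$$\mathsf H(\rho_{t-1})\le\mathsf H(\omega)=\mathsf H(\omega')\le\mathsf H(\rho_t).$$
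The entropy increases by at most $\log|X|$ in total. Fix $t$ with $\mathsf H(\rho_t)-\mathsf H(\rho_{t-1})\le\alpha$.

**Two small spaces of functions.** Put
$$\xi_g(x)=\sqrt{\mathcal A^t_g(\rho_{t-1}(x))},\qquad\text{so that}\qquad\|\xi_g\|_2^2=\Pr[g_t=g].$$
Let $P$ be the orthogonal projection of $\ell^2(X)$ onto the span of the matrix entries of $x\mapsto\sqrt{\rho_{t-1}(x)}$. Define $P'$ in the same way from $\sqrt{\rho_t}$. Both have rank at most $m^2$. We let operators on $\ell^2(X)$ act entrywise on matrix-valued functions.

By Lemma 2, the function $\sqrt\omega=\bigoplus_g\xi_g$ is within $\gamma$ of a fixed linear image of $\sqrt{\rho_{t-1}}$. The entries of this image lie in the range of $P$. Likewise, $\sqrt{\omega'}=\bigoplus_gU_g\xi_g$ is within $\gamma$ of a fixed linear image of $\sqrt{\rho_t}$. Therefore the families
$$\xi'_g=P\xi_g,\qquad\xi''_g=U_g^*P'U_g\xi_g$$
satisfy
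$$\|\xi-\xi'\|_2\le\gamma,\qquad\|\xi-\xi''\|_2\le\gamma,\tag{5}$$
where the norms now include the sum over $g$.

**Large representations carry little weight.** Let $\Pi$ project onto $\mathscr F_R^\perp$. Schur orthogonality gives, for unit vectors $\phi,\psi$ and uniform $g$,
$$\mathbb E_g|\langle\psi,U_g\Pi\phi\rangle|^2\le1/R.$$
Summing over orthonormal bases of the ranges of $P$ and $P'$ gives $\mathbb E_g\|P'U_g\Pi P\|^2\le m^4/R$. These operator norms are at most one, so
$$|\langle\xi'',\Pi\xi'\rangle|\le\sum_g\Pr[g_t=g]\,\|P'U_g\Pi P\|\le\delta+\frac{m^2}{\sqrt R}=:\zeta.$$
Let $y=\|\Pi\xi\|_2$. By (5), the left side is at least $y^2-2\gamma y-\gamma^2$. It follows that
$$y\le3\gamma+\sqrt\zeta.$$

**The sum of squares.** For $h\in\mathsf G$, let $F_h\ge0$ be the effect, on the memory after step $t$, of the event $\{g_{k+1}\cdots g_{t+1}=h,\ b=1\}$. Then $\sum_hF_h\le\mathbb 1$, and
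$$\Pr[g_{k+1}\cdots g_1x_0=z,\ b=1]=\sum_{g,h}\big\|F_h^{1/2}\,(U_{hg}\xi_g)(z)\big\|_2^2.$$
Define $S(z)$ by the same expression with $(\mathbb 1-\Pi)\xi_g$ in place of $\xi_g$. Since $\mathscr F_R$ is invariant, $S$ is a sum of squares from $\mathscr F_R$.

The map $\xi\mapsto(F_h^{1/2}U_{hg}\xi_g)_{g,h}$ is a contraction. By Cauchy–Schwarz, the two expressions therefore differ by at most $2y$ in $\ell^1(X)$. This is the stated bound. ∎

## 5. Measured spin chains that cannot be reduced

By Theorem 2, it suffices to find a measurement probability that has low degree but is far from every sum of squares of low degree. Low degree keeps the linear filter small, and the distance from sums of squares makes every quantum generator large.

### 5.1. Model description

Let $n$ be a multiple of $8$, and set
$$s=n/4,\qquad T=n^{23},\qquad h=n^{-31}.$$
Let $X\subset\{0,1\}^n$ be the set of configurations with $n/2$ excitations. Take $\mathcal H=\ell^2(X)$ and fix $x_0\in X$. Define
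$$u(x)=\sum_{i\le n/2}x_i-s,\qquad f(x)=\frac{u(x)(u(x)-1)}{s(s+1)}.$$
Since $u(x)$ is an integer in $[-s,s]$, we have $0\le f\le1$. We identify functions on $X$ with diagonal operators.

The **counting chain** $\Sigma^c_n$ has four counters and no other terms:
$$\mathcal K_1(\rho)=U_{(12)}\rho U_{(12)}^*,\qquad\mathcal K_2(\rho)=U_{(12\cdots n)}\rho U_{(12\cdots n)}^*,$$
$$\mathcal K_3(\rho)=\frac{\operatorname{tr}[f\rho]}T|x_0\rangle\langle x_0|,\qquad\mathcal K_4(\rho)=\frac{\operatorname{tr}[(1-f)\rho]}T|x_0\rangle\langle x_0|.$$
Thus a swap and a cyclic shift each occur at rate one. Independently, a *test* occurs at rate $1/T$. It gives label $3$ with probability $f(x)$ and label $4$ otherwise, and it resets the chain.

The **homodyne chain** $\Sigma^h_n$ has an additional register with values $r\in\{0,\dots,4\}$. The same four jumps occur, but they are unobserved, and jump $j$ adds $j$ to the register modulo $5$. The only detector is a homodyne channel with $D=r/(2h^2)$. The diagonal of (1) is then the classical Zakai equation for the observation
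$$dY_t=h^{-2}r_t\,dt+dW_t,\tag{6}$$
where $W$ is independent of the jumps. Hence (6) describes the law of the record.

We recall the decomposition of $\ell^2(X)$ under $S_n$ [20]. It has irreducible components indexed by $0\le j\le n/2$, of dimensions $\binom nj-\binom n{j-1}$. The components with $j\le d$ span the space $\mathscr P_d$ of polynomial functions of degree at most $d$.

The space $\mathscr P_2$ has dimension $\binom n2$. It contains $1$ and $f$ and is invariant under each $\mathcal K_j^*$. It is also invariant under $\mathcal L^*$, because $\sum_j\mathcal K_j^*(\mathbb 1)$ is scalar. Taking the signals as outputs, we obtain
$$\kappa(\Sigma^c_n)\le\binom n2,\qquad\kappa(\Sigma^h_n)\le5\binom n2.\tag{7}$$
For the second bound, tensor $\mathscr P_2$ with the functions of $r$.

### 5.2. Distance from sums of squares

We use the following theorem of Grigoriev [21]. For real $\varrho$, define a linear functional on $\mathbb R[x_1,\dots,x_\ell]/(x_i^2-x_i)$ by
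$$\Lambda_\varrho\Big(\prod_{i\in I}x_i\Big)=\frac{\varrho(\varrho-1)\cdots(\varrho-|I|+1)}{\ell(\ell-1)\cdots(\ell-|I|+1)}.$$
*If $d\le\ell/2$ and $d-1<\varrho<\ell-d+1$, then $\Lambda_\varrho(\phi^2)\ge0$ for every $\phi$ of degree at most $d$.*

For an integer $\varrho\in[0,\ell]$, this functional is the average over strings of weight $\varrho$. As in [11], interpolation makes the theorem quantitative.

**Lemma 3.** *Let $n\ge16$ and $d=n/8-1$. Every sum of squares $S$ from $\mathscr P_d$ satisfies*
$$\frac1{|X|}\sum_x|S(x)-f(x)|\ge n^{-3}.$$

*Proof.* Separating real and imaginary parts, write $S=\sum_i\phi_i^2$ with real polynomials of degree at most $d$. Apply the functionals above to the two halves of the chain, with $\ell=2s$, and put
$$\bar S(u)=(\Lambda_{s+u}\otimes\Lambda_{s-u})\Big(\sum_i\phi_i^2\Big).$$
This is a polynomial in $u$ of degree at most $2d$. At an integer $u\in[-s,s]$, it is the average of $S$ over $\{x:u(x)=u\}$.

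A tensor product of positive semidefinite forms is positive semidefinite, so Grigoriev's theorem gives $\bar S(1/2)\ge0$. Hence $\psi(u)=\bar S(u)-\frac{u(u-1)}{s(s+1)}$ satisfies
$$\psi(1/2)\ge\frac1{4s(s+1)}.$$

Interpolate $\psi$ at the nodes $-d,\dots,d$, writing $\psi(1/2)=\sum_uc_u\psi(u)$. Since $\prod_{v=-d}^d|\frac12-v|\le\frac12d!^2$, the Lagrange coefficients obey
$$|c_u|\le\frac{d!^2}{(d+u)!\,(d-u)!}=\prod_{i=1}^{|u|}\frac{d-i+1}{d+i}\le\prod_{i=1}^{|u|}\Big(\frac{s-i+1}{s+i}\Big)^2.$$
The last step uses $\frac{1-a}{1+a}\le(\frac{1-b}{1+b})^2$ for $a\ge2b\ge0$, with $a=\frac{2i-1}{2d+1}$ and $b=\frac{2i-1}{2s+1}$.

The final product equals $\mu(u)/\mu(0)$, where $\mu(u)=\binom{2s}{s+u}^2/\binom{4s}{2s}$ is the law of $u(x)$ for uniform $x$. Its mode is $0$, so $\mu(0)\ge1/(2s+1)$. Therefore
$$\frac1{4s(s+1)}\le(2s+1)\sum_u\mu(u)|\psi(u)|\le\frac{2s+1}{|X|}\sum_x|S(x)-f(x)|.$$
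Finally, $4s(s+1)(2s+1)\le n^3$. ∎

### 5.3. The lower bound

Divide $[0,3T]$ into cells of length $h$. Let $w$ be the word whose letter in each cell is the label of the jump there if there is exactly one, and $0$ otherwise. The probability that some cell contains two jumps is $O(Th)=O(n^{-8})$.

**Proposition 1.** *For all sufficiently large $n$ divisible by $8$ and every initial state, the law of $w$ is at total variation distance greater than $n^{-7}$ from every law with quantum memory $m\le5\cdot2^{n/8}$.*

*Proof.* We first check that the permutations mix. Every element of $S_n$ is a word of length at most $n^3$ in the swap, the shift and their inverses. Let $\phi_t$ be the density of the random permutation at time $t$ with respect to the uniform law, minus one. In $L^2(S_n)$, with $\mathsf a$ ranging over the two generators,
$$2\|\phi_t\|^2=\mathbb E_g\|U_g\phi_t-\phi_t\|^2\le n^6\sum_{\mathsf a}\|U_{\mathsf a}\phi_t-\phi_t\|^2=-n^6\frac d{dt}\|\phi_t\|^2.$$
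Thus $\|\phi_t\|^2\le n!\,e^{-2t/n^6}$. After time $n^8$, the permutation is within $e^{-n}$ of uniform.

Let $\mathsf E$ be the event that there is exactly one test in $[0,T]$, none in $[T,2T]$, and exactly one in $[2T,3T]$. It has probability $e^{-3}$. Put $k=n^{15}$, and cut $[0,3T]$ at the times $T+jn^8$, $1\le j\le k$. On $\mathsf E$, let $g_j$ be the product of those permutations in the $j$-th interval that occur between the two tests. Let $b=1$ if the second test has label $3$, and $b=0$ otherwise.

Conditionally on $\mathsf E$, each of $g_1,\dots,g_k$ is within $e^{-n}$ of uniform. So is the configuration $z=g_{k+1}\cdots g_1x_0$, and $\Pr[b=1\mid z]=f(z)$. Outside an event of probability $O(n^{-8})$, the event $\mathsf E$ and all these variables are read correctly from $w$.

Now suppose that a law with quantum memory $m$ is within $n^{-7}$ of the law of $w$. Apply the same conditioning and extraction to it. Both act separately on each interval, so by Lemma 1 the resulting law has quantum memory $m$. It is within $O(n^{-7})$ of the true conditional law.

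Take $R=\binom n{n/8}/n$. For $n/8\le j\le n/2$,
$$\binom nj-\binom n{j-1}=\binom nj\frac{n-2j+1}{n-j+1}\ge R,$$
so $\mathscr F_R\subseteq\mathscr P_{n/8-1}$. Moreover $\binom n{n/8}\ge2^{0.54n}/(n+1)$, so $m^2/\sqrt R$ is exponentially small in $n$.

Theorem 2, with $\delta=O(n^{-7})$, now gives a sum of squares $S$ from $\mathscr P_{n/8-1}$ such that
$$\sum_z\Big|\frac{f(z)}{|X|}-S(z)\Big|\le O(n^{-7})+O(n^{-13/4})+O(n^{-7/2})=o(n^{-3}).$$
This contradicts Lemma 3, applied to $|X|S$. ∎

**Theorem 3.** *Let $n$ be sufficiently large and divisible by $8$. Let $\Sigma$ be $\Sigma^c_n$ or $\Sigma^h_n$, so that $\kappa\le5\binom n2$. Let $\check\Sigma$ be any quantum filter with the same detectors and dimension at most $2^{n/8}$. For all initial states of the two filters:*

1. *The record laws on $[0,3T]$ satisfy $d_{TV}(\mathbb P,\check{\mathbb P})\ge n^{-8}$.*
2. *The record laws on $[0,n^{40}]$ satisfy $d_{TV}(\mathbb P,\check{\mathbb P})\ge1-e^{-n/7}$.*
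3. *If $\check\Sigma$ is almost surely well defined when driven by the record of $\Sigma$, then for every $t_0\ge0$,*
$$\frac1{3T}\int_{t_0}^{t_0+3T}\mathbb E_{\mathbb P}|\mathbf s_t-\check{\mathbf s}_t|^2\,dt\ge n^{-63}.$$

*Proof.* **Statement 1.** For the counting chain, $w$ is read cell by cell from the record. The claim follows from Lemma 1 and Proposition 1.

For the homodyne chain, let $\hat r_i$ be the integer nearest to $Y_{ih}-Y_{ih-h^2}$, reduced modulo $5$. Define a word by $\hat w_1=0$ and $\hat w_i=\hat r_i-\hat r_{i-1}\bmod5$. By (6), we have $\hat w=w$ unless one of the following happens:

- a cell contains two jumps, or the first cell contains a jump;
- a jump occurs in one of the sampling intervals $[ih-h^2,ih]$;
- a Brownian increment over a sampling interval has modulus at least $1/2$.

Each event has probability $O(Th)=O(n^{-8})$, the last by Chebyshev's inequality. Applied to the record of $\check\Sigma$, the same decoder gives a law with quantum memory $5\cdot2^{n/8}$, since it stores only $\hat r_{i-1}$. Proposition 1 yields
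$$d_{TV}(\mathbb P,\check{\mathbb P})\ge n^{-7}-O(n^{-8})\ge n^{-8}.$$

**Statement 2.** The affinity $A=\int\sqrt{d\mathbb P\,d\check{\mathbb P}}$ satisfies $1-d_{TV}\le A\le\sqrt{1-d_{TV}^2}$. Given the past record, the two laws on the next window of length $3T$ are the record laws started from the current filter states. By statement 1, their affinity is at most $e^{-n^{-16}/2}$. Integrating successively over $\lfloor n^{17}/3\rfloor$ windows gives $A\le e^{-n/7}$.

**Statement 3.** Condition on $\mathcal F_{t_0}$ and apply statement 1 to the following window.

For counting, construct both records by thinning the same Poisson random measures. They agree until a point falls between the two intensities. Hence
$$n^{-8}\le\mathbb E_{\mathbb P}\int_{t_0}^{t_0+3T}\sum_{j=1}^4|\mathbf s^j_t-\check{\mathbf s}^j_t|\,dt.$$
By Cauchy–Schwarz, the time average in the statement is at least $n^{-62}/36$.

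For homodyne detection, Girsanov's formula and Pinsker's inequality give
$$4n^{-16}\le\mathbb E_{\mathbb P}\int_{t_0}^{t_0+3T}|\mathbf s_t-\check{\mathbf s}_t|^2\,dt.$$
Both bounds imply the claim. ∎

By (7), a model that generates the record within any fixed distance below one, up to time $n^{40}$, needs dimension greater than $2^{n/8}\ge2^{\sqrt\kappa/13}$. The coefficients of both chains are polynomially bounded in $n$. Thus no reduction that generates the record can always have dimension polynomial in $\kappa$, the time horizon, the coefficient norms and the inverse error.

The chains themselves fit in $n+3$ qubits, so for them the number of qubits required is $\Theta(n)$. By Theorem 1, the same chains are tracked with $2\log_2n+O(1)$ qubits.

### 5.4. Discrete time and local purifications

The argument also gives an approximate counterpart of the exact separations in [8, 9].

**Corollary 1.** *For all sufficiently large $n$ divisible by $8$, there is a stationary process on five letters with a linear realization of dimension $\binom n2$ and the following property. Its law on $L=n^{71}$ letters is at total variation distance at least $1-e^{-n/7}$ from every law with quantum memory $2^{n/8}$.*

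*The corresponding diagonal state is a matrix product operator of bond dimension at most $\binom n2$. It is at trace distance at least $1-e^{-n/7}$ from every state having a matrix product purification with open boundary conditions and bond dimension at most $2^{n/8}$.*

*Proof.* Use the instrument $\mathcal B_0=(1-2h-h/T)\mathcal I$ and $\mathcal B_j=h\mathcal K_j$ for $1\le j\le4$, started from a stationary state. The adjoint maps preserve $\mathscr P_2$, which gives the linear realization.

From any initial state, $3T/h$ letters of this process can be coupled to $w$ with failure probability $O(Th)$. By Proposition 1, their law is at distance at least $n^{-8}$ from every law with memory $2^{n/8}$. That class is closed under conditioning on past letters and summing over future ones. The affinity argument of Theorem 3 therefore applies.

Finally, measuring a locally purified state in the product basis gives a law whose quantum memory is its bond dimension. Measurement does not increase trace distance. ∎

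**Remark 2.** In discrete time, $(1+2L/\varepsilon)^\kappa$ classical states always suffice to generate $L$ letters within distance $\varepsilon$. The conditional laws of the next $L$ letters lie in the unit ball of a normed space of dimension at most $\kappa$, so they contain an $\varepsilon/L$-net of this size. Emit a letter from the current net point, condition on it, and round to the net. Each step adds at most $\varepsilon/L$ to the error. For fixed error and a sufficiently large polynomial horizon, the worst-case number of qubits therefore lies between $\Omega(\sqrt\kappa)$ and $O(\kappa\log\kappa)$.

## 6. Conclusion and outlook

The exact reduction of [1] reproduces both the outputs of a filter and the law of its record. Under approximation, these two requirements have very different costs. Tracking in Belavkin form needs at most one level more than the linear dimension, provided there is a detector and a nonlinear initialization is allowed. Generating the record can require dimension $2^{\Omega(\sqrt\kappa)}$, even for total variation error close to one over a polynomial horizon.

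Three questions remain open. We have not shown that $\kappa+1$ is optimal for tracking. We do not know whether a comparable dimension can be achieved with a CPTP initialization. For generation, Remark 2 leaves a gap between $\sqrt\kappa$ and $\kappa\log\kappa$ qubits. Theorem 2 applies to every finite group action, so other robust sum-of-squares bounds may help to close it.

## Appendix A. Data processing at the level of square roots

We prove Lemma 2 by the relative modular operator method of [16, 17]. Working with the function $\lambda\log\lambda$ produces the logarithmic dependence on $|X|$.

Put $\sigma=\bar\rho$ and $\sigma'=\mathcal E(\sigma)$. By restricting to supports, we may assume that both are invertible. Define
$$\Omega=\sigma^{1/2},\qquad\Omega'=\sigma'^{1/2},\qquad V(A\Omega')=\mathcal E^*(A)\Omega,$$
$$\Delta_x(A)=\rho(x)A\sigma^{-1},\qquad\Delta'_x(A)=\rho'(x)A\sigma'^{-1}.$$
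Direct calculation gives $V\Omega'=\Omega$ and $V^*\Omega=\Omega'$. The Kadison–Schwarz inequality for $\mathcal E^*$ gives
$$V^*V\le\mathbb 1,\qquad V^*\Delta_xV\le\Delta'_x.$$

For $t>0$, set
$$e_t(x)=(\Delta_x+t)^{-1}\Omega-V(\Delta'_x+t)^{-1}\Omega'.$$
Expanding the quadratic form and using these relations, we find
$$t\|e_t(x)\|_2^2\le\langle e_t(x),(\Delta_x+t)e_t(x)\rangle\le\langle\Omega,(\Delta_x+t)^{-1}\Omega\rangle-\langle\Omega',(\Delta'_x+t)^{-1}\Omega'\rangle.\tag{8}$$

We have $\mathsf H(\rho)=-\sum_x\langle\Omega,\Delta_x\log\Delta_x\,\Omega\rangle$, and similarly for $\rho'$. Also $\langle\Omega,\Delta_x\Omega\rangle=\operatorname{tr}\rho(x)=\langle\Omega',\Delta'_x\Omega'\rangle$. The representation
$$\lambda\log\lambda=\int_0^\infty\Big(\frac\lambda{1+t}-1+\frac t{\lambda+t}\Big)dt,$$
together with (8), therefore yields
$$\int_0^\infty t^2\|e_t\|_2^2\,dt\le\mathsf H(\rho')-\mathsf H(\rho)\le\alpha.\tag{9}$$

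Next, $\Delta_x^{1/2}\Omega=\sqrt{\rho(x)}$ and $\sqrt\lambda=\frac1\pi\int_0^\infty t^{-1/2}\big(1-\frac t{\lambda+t}\big)dt$. Hence
$$V\sqrt{\rho'}-\sqrt\rho=\frac1\pi\int_0^\infty t^{1/2}e_t\,dt.\tag{10}$$

We need two bounds for the ends of this integral. From the definition, $\|te_t\|_2\le2\sqrt{|X|}$. We can also write
$$te_t(x)=V\Delta'_x(\Delta'_x+t)^{-1}\Omega'-\Delta_x(\Delta_x+t)^{-1}\Omega.$$
Since $\rho(x)\le\sigma$,
$$\sum_x\|\Delta_x\Omega\|_2^2=\sum_x\operatorname{tr}[\rho(x)\sigma^{-1}\rho(x)]\le\sum_x\operatorname{tr}\rho(x)=1,$$
and likewise for the primed quantities. Thus $\|te_t\|_2\le2/t$.

Split the integral in (10) at $\alpha/|X|$ and $1/\alpha$. By these two bounds, each outer part has norm at most $4\sqrt\alpha$. By Cauchy–Schwarz and (9), the middle part has norm at most
$$\sqrt\alpha\,\Big(\int_{\alpha/|X|}^{1/\alpha}\frac{dt}t\Big)^{1/2}=\sqrt{\alpha\log(|X|/\alpha^2)}.$$
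As $8/\pi<3$, this proves $\|\sqrt\rho-V\sqrt{\rho'}\|_2\le\beta$.

Finally, both square roots are unit vectors and $V$ is a contraction, so
$$\big\|\sqrt{\rho'}-V^*\sqrt\rho\big\|_2^2\le2-2\operatorname{Re}\big\langle V\sqrt{\rho'},\sqrt\rho\big\rangle\le2\beta.\qquad∎$$
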